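# Polylogarithmic Long-Step Path-Following for Linear, Semidefinite and Quantum Entropy Programs with Proportionally Many Gaussian Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize $\langle a_0,x\rangle+\operatorname{tr}g(x)$, with $g'$ matrix monotone, over a random section of the simplex or of the set of $n\times n$ density matrices. This covers linear, semidefinite and quantum entropy objectives. The cost and the constraints are Gaussian, the section passes through the center, and its codimension is a fraction of the dimension bounded away from 0 and 1. For large $n$ and $e^{-cn}\le\epsilon\le1$, a long-step barrier method with a clipped corrector reaches accuracy $\epsilon$ with probability at least $1-1/n$. It factors $O(\ln(n/\epsilon))$ Newton systems for matrices and $O(\ln^{3/2}(n/\epsilon))$ for the simplex, and uses each factorization $O(\ln n)$ times. The constants do not depend on $g$.

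**Keywords** Symmetric programming · Quantum entropy · Interior-point methods · Average-case complexity

## 1 Introduction

Faybusovich and Zhou [9] analyzed a long-step barrier method for nonlinear objectives on a symmetric cone of rank $n$. Their examples have the form $\langle a_0,x\rangle+\operatorname{tr}g(x)$ with $g'$ matrix monotone, a class studied in [8]. They obtain $O(n\ln(n/\epsilon))$ Newton steps when the barrier parameter grows by a constant factor, and $O(\sqrt n\ln(n/\epsilon))$ for the best choice of the factor. On their random entropy problems, however, the number of steps stays between 10 and 32 as $n$ goes from 5 to 150. Almost all the time is spent assembling Newton systems. This raises the question of how many Newton systems a random instance really needs.

We prove that polylogarithmically many suffice in the following model. The cost and $m$ constraints are Gaussian, the trace is fixed, and the identity is feasible. The ratio of $m$ to the dimension lies in $[\gamma,1-\gamma]$ for a fixed $\gamma>0$, and $\epsilon\ge e^{-cn}$. For matrices, the barrier parameter can be multiplied by a constant greater than 1 at the price of one factorization and $O(\ln n)$ solves with it. For vectors the factor is $1+c/\sqrt{\ln(n/\epsilon)}$. The outer iterations are those of [9], and the inner ones are modified.

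The case $g=0$ is the average-case problem for interior-point methods in linear and semidefinite programming. Random models of this kind go back to Todd [18]. Mizuno, Todd and Ye [13] predicted much better behavior than the worst case, but their argument assumes that the scaled subspace is uniformly distributed at every iteration, and they present it as a heuristic. For an instance drawn once, Ye [19] obtained $O(\sqrt n\ln n)$ iterations, and the bounds of [2, 7] are also polynomial in the size. The average curvature of the central path is estimated in [6]. For worst-case bounds using other barriers see [12, 16]. We know of no earlier polylogarithmic bound in such a model, even for linear programming.

The difficulty is that the scaling at a point of the central path depends on the data. We show that conditioning on this point leaves the constraint space uniform, apart from three directions and a density of polynomial size. The velocity of the path is then spread over the whole spectrum. Its scaled spectral norm is $O(1)$ for matrices and $O(\sqrt{\ln(n/\epsilon)})$ for vectors, whereas the general bound is $\sqrt n$.

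Two ingredients have precedents. Describing a minimizer with Gaussian data as the proximal image of a Gaussian vector is familiar from [3, 17]. We need a comparison of densities, which we obtain by a change of variables of Kac–Rice type. Our corrector combines the reuse of a factorization with clipping, as in Gondzio's centrality correctors [10], and the quadratic extension of an objective outside a box, as in [5].

Section 2 introduces the model. Section 3 treats minimizers on random subspaces, and Section 4 bounds the velocity of the central path. The algorithm and its complexity are in Section 5. Section 6 specializes to entropy and linear objectives.

## 2 Jordan-algebraic concepts and the random problem

Let $V$ be $\mathbb R^n$ (the *vector case*) or the space of real symmetric or complex Hermitian matrices of order $n$ (the *matrix case*). Vectors are regarded as diagonal matrices. Put $N=\dim V$. We write $e$ for the identity, $\Omega$ for the open positive cone, $\langle x,y\rangle=\operatorname{tr}(xy)$ and $P(x)y=xyx$. The Euclidean norm is $|x|$ and the spectral norm is $\|x\|$. Let $V_0=e^\perp$.

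The orthogonal projection onto a subspace $L$ is $\pi_L$. The compression of an operator $H$ to $L$ is $H|_L$. Traces and determinants of operators are denoted by Tr and Det.

A spectral decomposition $x=\sum x_je_j$, with $x_1\le\dots\le x_n$, determines the Peirce decomposition $V=\bigoplus_{j\le k}V_{jk}$. In the vector case $V_{jk}=0$ for $j<k$. We call the elements of $\operatorname{span}(e_1,\dots,e_n)$ *diagonal*.

Let $g$ be continuous on $[0,\infty)$, with $g'$ matrix monotone on $(0,\infty)$. By Löwner's theorem [4, Chapter V],

$$g'(t)=\alpha_0+\alpha_1t+\int_{[0,\infty)}\Big(\frac{s}{1+s^2}-\frac1{t+s}\Big)d\varpi(s),\tag{1}$$

where $\alpha_1\ge0$ and $\varpi$ is a positive measure with $\int(1+s^2)^{-1}d\varpi<\infty$. Take independent standard Gaussian vectors $a_0,\dots,a_m\in V$ and consider

$$f(x)=\langle a_0,x\rangle+\operatorname{tr}g(x)\to\min,\qquad x\in(e+X)\cap\overline\Omega,\tag{2}$$

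where $X=\{\xi\in V_0:\langle a_i,\xi\rangle=0,\ 1\le i\le m\}$. The subspace $X$ is uniformly distributed with codimension $m$ in $V_0$.

Let $x(\beta)$ minimize $F_\beta=\beta f-\ln\det$ on $(e+X)\cap\Omega$. Let $\delta_\beta(x)$ be the Newton decrement of $F_\beta$ on this set.

**Proposition 2.1** *The function $F_\beta$ is self-concordant, and $x(\beta)$ is continuously differentiable. If $\delta_\beta(x)\le1/3$ and $\beta\ge4n/\epsilon$, then $f(x)$ exceeds the optimal value of (2) by at most $\epsilon$.*

See Propositions 4.1, 4.2, 6.1 and Theorem 5.1 in [9].

From now on $\gamma\in(0,1/2]$ is fixed and

$$\gamma N\le m\le(1-\gamma)N,\qquad n\ge n_0,\qquad \ln n\le\ell\le c_0n.\tag{3}$$

Here $\ell$ is a parameter. The constants $n_0$ and $c_0\le1$, and the positive constants $c,C$, which may change from line to line, depend only on $\gamma$. Set

$$\nu=\sqrt\ell\ \text{ in the vector case},\qquad \nu=1\ \text{ in the matrix case}.$$

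In the next proposition the constants may also depend on $\Lambda$. In each application $\Lambda$ will be chosen in terms of $\gamma$.

**Proposition 2.2** *Fix $\Lambda\ge1$ and a subspace $S\subset V$ with $\dim S\le3$. Each of the following fails with probability at most $e^{-\Lambda\ell}$.*

*(a) If $Z\in V$ is centered Gaussian with covariance $\preceq I$, then $|Z|\le2\sqrt N$, $\|Z\|\le C\nu\sqrt{N/n}$ and $|\pi_SZ|\le C\sqrt\ell$.*

*(b) If $G$ is standard Gaussian in $V_0$, the empirical spectral distribution function of $\sqrt{n/N}\,G$ is uniformly within any prescribed constant of its limit. The limit is the normal law in the vector case and the semicircle law in the matrix case.*

*(c) Let $\omega\succeq0$ be an operator on $V$ with eigenvalues $\omega_1\ge\dots\ge\omega_N$, and let $k_*=\lceil32\Lambda\ell\rceil$. If $Z$ is standard Gaussian in $V$ or in $S^\perp$, then*

$$\min_{z\in S}\langle\omega(Z+z),Z+z\rangle\ge\frac14\sum_{i>k_*}\omega_i .$$

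*Proof.* Part (a) follows from Gaussian tail bounds and a union bound over the coordinates or over a net of the unit sphere. Part (b) follows from the law of large numbers or Wigner's theorem, together with concentration of Lipschitz linear statistics [1, Chapter 2].

For (c) we may assume that $Z$ is standard in $V$ and $\omega_{k_*}>0$. Replace $\omega$ by $\bar\omega=\min(\omega,\omega_{k_*})$. The minimum becomes a positive semidefinite quadratic form in $Z$ of norm at most $\omega_{k_*}$. Its mean is at least $\operatorname{Tr}\bar\omega-3\omega_{k_*}\ge\frac12\operatorname{Tr}\bar\omega\ge\frac12k_*\omega_{k_*}$. By [11, Lemma 1], it falls below half its mean with probability at most $e^{-k_*/32}$. □

We also use the following consequence of a volume estimate. A standard Gaussian vector in dimension at least $cN$ lies in a given unit ball with probability at most $e^{-c'N}$.

## 3 Properties of minimizers on random subspaces

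Let $E$ be a Euclidean space of dimension $D\le N$. Let $L\subset E$ be a uniformly distributed subspace of dimension $d$ and codimension $m'$, where $d,m'\ge\gamma N/2$.

Let $\Psi$ be a $C^2$ function on an open convex set $\mathcal D\ni0$, with positive definite Hessian $H_u$. Assume that $\Psi-\langle h,\cdot\rangle$ has compact sublevel sets for every $h\in E$. Now take $h$ standard Gaussian and independent of $L$, and define $(u,w)$ by

$$u\in L\cap\mathcal D,\qquad w=h-\nabla\Psi(u)\in L^\perp.\tag{4}$$

Denote by $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2I)$ on $E$, and by $s_k$ the area of the unit sphere in $\mathbb R^k$. For $w\perp u$, let $\mathbb E_{u,w}$ be the average over uniformly distributed $L$ subject to $u\in L$ and $w\perp L$. Such a subspace has the form $L=\mathbb Ru\oplus L'$, with $L'$ uniform in $W=\{u,w\}^\perp$.

**Lemma 3.1** *For every measurable $\Theta\ge0$,*

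$$\mathbb E\,\Theta(u,w,L)=\frac{s_ds_{m'}}{s_Ds_{D-1}}\int_{\mathcal D}\int_{u^\perp}\frac{\varphi_1(\nabla\Psi(u)+w)}{|u|^{m'}|w|^{d-1}}\,\mathbb E_{u,w}\big[\Theta\operatorname{Det}(H_u|_L)\big]\,dw\,du.\tag{5}$$

*Proof.* For fixed $L$, the map $(u,w)\mapsto\nabla\Psi(u)+w$ is a diffeomorphism of $(L\cap\mathcal D)\times L^\perp$ onto $E$ (compare [9, Proposition 4.1]). Its Jacobian is $\operatorname{Det}(H_u|_L)$. Change variables, and pass to polar coordinates in $L$ and $L^\perp$. The radial factor is $s_ds_{m'}|u|^{d-1}|w|^{m'-1}$.

After averaging over $L$, the two directions form a uniform orthonormal pair, and given this pair $L$ has the law defining $\mathbb E_{u,w}$. Polar coordinates in $E$ and $u^\perp$ give the same uniform pair with the radial factor $s_Ds_{D-1}|u|^{D-1}|w|^{D-2}$. Dividing the two factors gives (5). □

Let $H'$ be the Schur complement on $W$ of $H_u|_{w^\perp}$. Write $h_0=\langle H_uu,u\rangle/|u|^2$, and let $h_1,\dots,h_{D-2}$ be the eigenvalues of $H'$. By the Cauchy–Binet formula,

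$$\operatorname{Det}(H_u|_L)=h_0\sum_{|J|=d-1}p_J^2\prod_{i\in J}h_i ,\tag{6}$$

where $p_J$ are the normalized Plücker coordinates of $L'$ in an eigenbasis of $H'$. Under $\mathbb E_{u,w}$ the $p_J^2$ are identically distributed, and their sum is 1.

**Proposition 3.1** *Given $(u,w)$, an event concerning $L'$ has conditional probability at most $N\sqrt{p_0}$, where $p_0$ is its probability under the uniform law.*

*Proof.* By (5), the conditional density of $L'$ is proportional to (6). Generate a uniform $L'$ by the rows of a Gaussian matrix $B$. Then $\operatorname{Det}(B_J)^2=p_J^2\operatorname{Det}(BB^T)$, and the two factors on the right are independent. Also, $\operatorname{Det}(B_J)^2$ is a product of independent $\chi^2$ variables with $1,\dots,d-1$ degrees of freedom. Hence

$$\frac{\mathbb E\,p_J^4}{(\mathbb E\,p_J^2)^2}\le\prod_{i=1}^{d-1}\frac{i+2}{i}=\frac{d(d+1)}2\le N^2 .$$

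By Minkowski's inequality, the conditional density has $L^2$ norm at most $N$. Apply the Cauchy–Schwarz inequality. □

We next compare $(u,w)$ with pairs that involve no subspace. Let $\Gamma=\{e^{i/N}:i\in\mathbb Z\}$. For $\lambda,\sigma\in\Gamma$, define the *model pair* $(\tilde u,\tilde w)$ by

$$\nabla\Psi(\tilde u)+\lambda\tilde u=y=\sqrt{1+\sigma^2}\,G,\qquad \tilde w=-\pi_{\tilde u^\perp}(s^2y+sG'),\qquad s=\frac{\sigma}{\sqrt{1+\sigma^2}},\tag{7}$$

where $G,G'$ are independent standard Gaussian vectors in $E$.

We shall repeatedly use a consequence of eigenvalue interlacing. If an operator $H\succ0$, or its inverse, is compressed to a hyperplane, then $\operatorname{Tr}\lambda(H+\lambda)^{-1}$ decreases by a number in $[0,1]$.

**Proposition 3.2** *Fix $A\ge1$ and $\epsilon_0>0$. Suppose that, for some number $r_0>0$,*

$$|w|\le e^{A\ell},\qquad e^{-A\ell}\le|u|/r_0\le e^{A\ell}\tag{8}$$

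*with probability at least $1-e^{-cN}$. For $\lambda,\sigma\in\Gamma$, let $\mathcal T_{\lambda,\sigma}$ be a measurable set that contains the model pair with probability at least $1-p_0$. Then, with probability at least $1-e^{-c'N}-e^{C\ell}p_0$, there are $\lambda,\sigma\in\Gamma$ such that $(u,w)\in\mathcal T_{\lambda,\sigma}$ and*

$$1\le\frac{|w|}{\sigma\sqrt d}<e^{1/N},\qquad 1\le\frac{\lambda|u|}{\sigma\sqrt{m'}}<e^{1/N},\tag{9}$$

$$\big|\operatorname{Tr}\lambda(H_u+\lambda)^{-1}-m'\big|\le\epsilon_0N.\tag{10}$$

*Here $C$ depends only on $A$ and $\gamma$, while $c',c_0,n_0$ may also depend on $\epsilon_0$.*

*Proof.* Conditions (9) determine $\sigma$ and $\lambda$. Given $L$ and $\pi_Lh$, the vector $w$ is a shifted standard Gaussian in $L^\perp$. Thus $|w|\ge1$ except with probability $e^{-cN}$. Together with (8), this confines $(\lambda,\sigma)$ to a deterministic set of $O(N^2\ell^2)$ pairs. Fix one of them.

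Let $\Pi$ be the probability that a sum of independent Bernoulli variables with means $\lambda/(h_i+\lambda)$, $1\le i\le D-2$, equals $m'-1$. Expanding $\operatorname{Det}(H'+\lambda)$ and averaging (6), we get

$$\mathbb E_{u,w}\operatorname{Det}(H_u|_L)=\binom{D-2}{d-1}^{-1}\lambda^{1-m'}h_0\operatorname{Det}(H'+\lambda)\,\Pi .$$

Moreover,

$$h_0\operatorname{Det}(H'+\lambda)\le\operatorname{Det}\big((H_u+\lambda)|_{w^\perp}\big)\le\lambda^{-1}\operatorname{Det}(H_u+\lambda).$$

If (10) fails, interlacing and Hoeffding's inequality give $\Pi\le e^{-\epsilon_0^2N}$.

Put $y=\nabla\Psi(u)+\lambda u$ and $z=\lambda u-w$, so that $\nabla\Psi(u)+w=y-z$. Under (9) we have $|z|^2\le\sigma^2(D+3)$, and hence $\varphi_\sigma(z)\ge c(2\pi e\sigma^2)^{-D/2}$. By Stirling's formula,

$$\frac{s_ds_{m'}}{s_Ds_{D-1}}\binom{D-2}{d-1}^{-1}(m')^{-m'/2}d^{-(d-1)/2}\le N^C(2\pi e)^{-D/2}.$$

On the set (9), the density of $(u,w)$ in (5) is therefore at most

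$$N^C\sigma\,\Pi\,\operatorname{Det}(H_u+\lambda)\,\varphi_1(y-z)\,\varphi_\sigma(z).$$

The determinant is the Jacobian of $u\mapsto y$. Furthermore,

$$\varphi_1(y-z)\varphi_\sigma(z)=\varphi_{\sqrt{1+\sigma^2}}(y)\,\varphi_s(z-s^2y).$$

Split the last Gaussian density along $\mathbb Ru$ and $u^\perp$. Its first factor is at most $1/s$. Its second factor is the density of $\tilde w$ given $y$, evaluated at $w$.

Thus, on the set (9), the density of $(u,w)$ is at most $N^C\sqrt{1+\sigma^2}\,\Pi\le e^{C\ell}\Pi$ times the density of the model pair. Integrate over the set where $(u,w)\notin\mathcal T_{\lambda,\sigma}$ or (10) fails, and sum over $(\lambda,\sigma)$. □

Below, $\mathcal T_{\lambda,\sigma}$ always consists of the pairs (7) produced by Gaussian vectors with specified properties. Such a set is a continuous image of a Borel set, hence measurable.

## 4 Properties of the central path

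Fix $0<\beta\le e^\ell$. Put

$$\mu=1/\beta,\qquad \psi(t)=g(t)-\mu\ln t,\qquad x=x(\beta),\qquad u=x-e.$$

Then $u$ solves (4) with $E=V_0$, $L=X$, $\Psi(u)=\operatorname{tr}\psi(e+u)$ and $h=-\pi_{V_0}a_0$. Let $w$ be the corresponding vector in (4).

By (1), the Hessian $H$ of $\operatorname{tr}\psi$ at $x$ acts on $V_{jk}$ as multiplication by the divided difference of $\psi'$:

$$H_{jk}=\alpha_1+\int\frac{d\varpi(s)}{(x_j+s)(x_k+s)}+\frac{\mu}{x_jx_k}.\tag{11}$$

We use this notation for all $j,k$, also in the vector case. Note that $H_{jk}$ is nonincreasing in each index. Also, $\psi''(t)$ is decreasing and $t^2\psi''(t)$ is nondecreasing. Let $H_{\min},H_{\max}$ be the extreme eigenvalues of $H$, and put $|\xi|_H=\langle H\xi,\xi\rangle^{1/2}$.

Differentiating the optimality condition shows that the velocity $\dot x=\beta\,dx/d\beta$ is determined by

$$\dot x\in X,\qquad H\dot x-v\in X^\perp,\qquad v=-\mu x^{-1}.\tag{12}$$

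Since $H\succeq\mu P(x)^{-1}$, we have $\langle H^{-1}v,v\rangle\le\mu n$. Consequently

$$|\dot x|_H\le\sqrt{\mu n},\qquad |P(x)^{-1/2}\dot x|\le\sqrt n.\tag{13}$$

Our aim is to bound the spectral norm of $P(x)^{-1/2}\dot x$ by $C\nu$.

**Lemma 4.1** *There is an absolute constant $A$ with the following property. If $|a_0|\le2\sqrt N$ and $|\pi_Xa_0|\ge1$, then $H_{\max}/H_{\min}\le e^{A\ell}$, and (8) holds with $r_0=1/\psi''(1)$.*

*Proof.* Since $u\in X$ and $\operatorname{tr}u=0$,

$$-\langle a_0,u\rangle=\langle u,\psi'(x)\rangle=\frac1n\sum_{j<k}(x_k-x_j)\big(\psi'(x_k)-\psi'(x_j)\big).\tag{14}$$

Keep the term $(j,k)=(1,n)$ and use $0<|u|\le\sqrt n(x_n-x_1)$. This gives $\psi'(x_n)-\psi'(x_1)\le n^{3/2}|a_0|$. Hence

$$x_1^{-1}\le1+\beta n^{3/2}|a_0|,\qquad 1\le|\pi_Xa_0|\le|\nabla\Psi(u)|\le n^2|a_0|.$$

Also $x_1\le1\le x_n\le n$. Along the segment $[e,x]$, the eigenvalues of the Hessian therefore lie between $n^{-2}\psi''(1)$ and $x_1^{-2}\psi''(1)$. Since $\nabla\Psi(0)=0$, all the claims follow. □

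For $\lambda>0$ define

$$K=\lambda(H+\lambda)^{-1},\qquad \omega=K(I-K),\qquad M=\sqrt{\mu\lambda}\,P(x)^{-1/2}(H+\lambda)^{-1}.$$

These operators are scalar on each $V_{jk}$. We add the subscript $\lambda$ when needed. By (11),

$$0\le M_{jk}\le\sqrt{\omega_{jk}}\le\tfrac12.\tag{15}$$

Call $\lambda\in\Gamma$ *balanced* if $|\operatorname{Tr}K_\lambda-m|\le\epsilon_0N$. The constant $\epsilon_0\le\gamma/2$ will be fixed in the proof of Proposition 4.1. A balanced $\lambda$ lies in $[\gamma H_{\min}/2,\ 2H_{\max}/\gamma]$.

Put $n_1=\lceil\gamma n/40\rceil$. Let $Q_-$ be the projection onto the sum of the $V_{jk}$ with $j,k\le4n_1$. Let $Q_+$ be the projection onto the sum of those with $j,k>n-4n_1$. Both have rank at least $cN$.

**Lemma 4.2** *If $\lambda$ is balanced, then $K_{jk}\ge\gamma/4$ for $j,k\ge n-4n_1$, and $1-K_{jk}\ge\gamma/4$ for $j,k\le4n_1$.*

*Proof.* The numbers $K_{jk}$ are nondecreasing in each index. The Peirce spaces involving any of $4n_1$ given indices have total dimension at most $\gamma N/4$. If $K_{jj}<\gamma/4$ at $j=n-4n_1$, then $\operatorname{Tr}K<\gamma N/2$, which is impossible for a balanced $\lambda$. The second claim follows in the same way from $\operatorname{Tr}(I-K)\ge\gamma N/2$. □

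The vectors $e,u,w$ are mutually orthogonal. Put

$$S_+=\mathbb Ru\subset X,\qquad S_-=\operatorname{span}(e,w)\subset X^\perp,\qquad S=S_+\oplus S_- .$$

**Proposition 4.1** *With probability at least $1-e^{-5\ell}$, we have $H_{\max}/H_{\min}\le e^{A\ell}$, and for every balanced $\lambda$:*

*(i) $\langle(I-K)p,p\rangle\ge c|p|^2$ for $p\in S_+$, and $\langle Kq,q\rangle\ge c|q|^2$ for $q\in S_-$;*

*(ii) $\|Mz\|\le C\nu|z|/\sqrt n$ for $z\in S$;*

*(iii) in the matrix case, $\operatorname{Tr}\omega\ge cN$.*

*Proof.* The hypotheses of Lemma 4.1 fail with probability at most $e^{-cN}$. We assume them and apply Proposition 3.2 with tolerance $\epsilon_0/2$.

In (7) write $G'=\pi_{V_0}Z$, with $Z$ standard Gaussian in $V$. In the model, the point $x$ and the operators $Q_\pm,M_{\lambda'}$ are functions of $G$, so they are independent of $Z$. We require that $G$ satisfy (a) and (b) of Proposition 2.2, that $|Z|\le2\sqrt N$, and that

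$$\operatorname{dist}\big(Q_+Z,\ Q_+\operatorname{span}(e,u,y)\big)\ge c\sqrt N.\tag{16}$$

If $H_{\max}/H_{\min}\le e^{A\ell}$, we also require

$$\|M_{\lambda'}Z\|\le C\nu\sqrt{N/n}\quad\text{for all balanced }\lambda'.\tag{17}$$

Condition (16) is an instance of Proposition 2.2(c). Condition (17) consists of $O(N\ell)$ instances of part (a).

Choose $\Lambda$ large enough. Then, with probability at least $1-e^{-5\ell}$, the actual pair $(u,w)$ has a representation (7) with all these properties, in which (9) holds and $\lambda$ is balanced. The rest of the proof is deterministic.

*Step 1: the spectrum.* Up to a multiple of $e$, we have $y=\lambda x+\psi'(x)$. So $y$ is diagonal, its eigenvalues $y_j$ are ordered like the $x_j$, and

$$\lambda(x_k-x_j)=K_{jk}(y_k-y_j),\qquad \psi'(x_k)-\psi'(x_j)=(1-K_{jk})(y_k-y_j).\tag{18}$$

Put $\rho=\sqrt{(1+\sigma^2)N/n}$. Consider the eigenvalues of $y$ with indices

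$$n_1,\quad 2n_1,\quad 4n_1,\quad n-4n_1,\quad n-2n_1,\quad n-n_1 .$$

By Proposition 2.2(b), they are at most $C\rho$ in absolute value and at least $c\rho$ apart.

Let $n_1<j\le2n_1$ and $n-2n_1<k\le n-n_1$. Apply (18) and Lemma 4.2 to the pairs $(n-4n_1,k)$ and $(j,4n_1)$. By monotonicity,

$$\lambda(x_k-x_j)\ge c\rho,\qquad \psi'(x_k)-\psi'(x_j)\ge c\rho.\tag{19}$$

Since $y_k-y_j\le C\rho$, it follows that $\omega_{jk}\ge c$ for these $n_1^2$ pairs. In the matrix case, therefore, $\operatorname{Tr}\omega_\lambda\ge c_1N$, where $c_1$ does not depend on $\epsilon_0$.

Fix $\epsilon_0=\min(\gamma/2,c_1/4)$. For another balanced $\lambda'$, the operator $K_{\lambda'}-K_\lambda$ is semidefinite. Hence

$$|\operatorname{Tr}\omega_{\lambda'}-\operatorname{Tr}\omega_\lambda|\le|\operatorname{Tr}K_{\lambda'}-\operatorname{Tr}K_\lambda|\le c_1N/2,$$

which proves (iii).

By (19), (14) and (9),

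$$c(1+\sigma^2)N\le\lambda\langle u,\psi'(x)\rangle\le\lambda|u||a_0|\le C\sigma N .$$

Thus $c\le\sigma\le C$. Consequently $s\ge c$, and each of $|w|$, $\lambda|u|$ and $\rho\sqrt n$ lies between $c\sqrt N$ and $C\sqrt N$.

*Step 2: proof of (i).* By Lemma 4.2, it suffices to show that $|Q_-u|\ge c|u|$ and that $|Q_+q|\ge c|q|$ on $S_-$.

By (19), $\sum|u_j|\ge cn\rho/\lambda$. The negative eigenvalues contribute half of this sum, and the lowest $4n_1$ indices carry at least the fraction $4n_1/n$ of that half. The Cauchy–Schwarz inequality gives $|Q_-u|\ge c\rho\sqrt n/\lambda\ge c|u|$.

By (7), $w=-sZ+w_0$, where

$$w_0=-s^2y+\pi_{\mathbb Ru}(s^2y+sZ)+s\pi_{\mathbb Re}Z\in\operatorname{span}(e,u,y).$$

So (16) gives $\operatorname{dist}(Q_+w,\mathbb RQ_+e)\ge c|w|$. For $q=\alpha e/|e|+\alpha'w/|w|$ we obtain both $|Q_+q|\ge c|\alpha'|$ and $|Q_+q|\ge c|\alpha|-|\alpha'|$. Together these imply $|Q_+q|\ge c|q|$.

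*Step 3: proof of (ii).* By orthogonality, it suffices to treat $e$, $u$ and $w$. By (15), $M_{\lambda'}$ does not increase the spectral norm of a diagonal element. This settles $e$. It also settles $u$, because (18) gives

$$\|u\|\le x_n-x_1\le2\|y\|/\lambda\le C\nu|u|/\sqrt n .$$

The formula for $w_0$ now gives $\|w_0\|\le C\nu\sqrt{N/n}$. Since $w_0$ is diagonal, (17) settles $w$. □

**Proposition 4.2** *Fix $(u,w)$ with the properties in Proposition 4.1. Let $X=S_+\oplus L'$, with $L'$ uniform of codimension $m-1$ in $W=S^\perp$, and define $\dot x$ by (12). Then $\|P(x)^{-1/2}\dot x\|\le C\nu$ with probability at least $1-e^{-14\ell}$.*

*Proof.* We add a small Gaussian term to (12), so that Proposition 3.2 can be used again. Let $h$ be a new standard Gaussian vector in $W$, and put $T=2\sqrt{nN/(\mu H_{\min})}$. Define $\xi$ and $\eta$ by

$$\xi\in X,\qquad \eta=H\xi-Tv,\qquad \eta-h\in X^\perp .$$

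We may assume $|h|\le2\sqrt N$. Then $|h|/\sqrt{H_{\min}}\le T\sqrt{\mu/n}$, and (13) yields

$$|P(x)^{-1/2}(\xi/T-\dot x)|\le1,\qquad |\xi|_H\le2T\sqrt{\mu n},\qquad |\langle\xi,\eta\rangle|=|\langle\xi,h\rangle|\le2T^2\mu.\tag{20}$$

*Step 1: comparison with the model.* The vector $\xi'=\pi_W\xi$ solves (4) on $E=W$, $L=L'$, for the quadratic function

$$\Psi_1(\xi')=\min_{p\in S_+}\Big\{\tfrac12|\xi'+p|_H^2-T\langle v,\xi'+p\rangle\Big\},$$

and $\nabla\Psi_1(\xi')=\pi_W\eta$. The Hessian of $\Psi_1$ is the Schur complement on $W$ of $H|_{S_-^\perp}$.

By (20), $|\eta|\le6n\sqrt{NH_{\max}/H_{\min}}$ and $|\xi'|\le4n\sqrt N/H_{\min}$. Moreover,

$$H_{\max}|\xi'|\ge|\pi_{L'}(h-\nabla\Psi_1(0))|\ge1$$

except with probability $e^{-cN}$. So (8) holds with $r_0=1/H_{\min}$ and an absolute exponent.

Apply Proposition 3.2 with tolerance $\epsilon_0/2$. With probability at least $1-e^{-14\ell}$, it provides a balanced $\lambda$ and a number $\sigma_1>0$ such that

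$$\pi_W(\lambda\xi+\eta)=\sigma_1G,$$

where $G$ has the properties (22) and (23) below.

To state them, put $\kappa=T\sqrt{\mu\lambda}$ and $b=TKv$. The element $b$ is diagonal, with $|b_j|=\kappa M_{jj}\le\kappa\sqrt{\omega_{jj}}$. Choose an orthonormal eigenbasis of $H$ containing the $e_j$. Split $b=b'+b''$, where $b'$ is the part on the $k_*$ basis vectors with the largest eigenvalues of $\omega$. Let $\Sigma''$ be the sum of the remaining eigenvalues of $\omega$, and put $\Sigma=\operatorname{Tr}\omega$ and $\Sigma_0=\sum_j\omega_{jj}$. Then

$$|b|\le\kappa\sqrt{\Sigma_0},\qquad |b''|\le\kappa\sqrt{\Sigma''}.\tag{21}$$

For each $\lambda$ these objects are deterministic. By Proposition 2.2(a) and (c), with $\Lambda$ large enough, we may require

$$|\pi_SKG|\le C\sqrt\ell,\qquad |\langle(2K-I)b'',G\rangle|\le C\sqrt\ell\,|b''|,\qquad \|MG\|\le C\nu\sqrt{N/n},\tag{22}$$

$$\min_{z\in S}\langle\omega(G+z),G+z\rangle\ge\Sigma''/4.\tag{23}$$

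*Step 2: the three special directions.* Write

$$\zeta=\lambda\xi+\eta=\sigma_1G+p+q,\qquad p\in S_+,\quad q\in S_- .$$

Since $(H+\lambda)\xi=\zeta+Tv$, we have

$$\lambda\xi=K\zeta+b,\qquad \eta=(I-K)\zeta-b.\tag{24}$$

Add the equations $\langle\lambda\xi,q\rangle=0$ and $\langle\eta,p\rangle=0$. The terms involving both $p$ and $q$ sum to $\langle p,q\rangle=0$, which leaves

$$\langle Kq,q\rangle+\langle(I-K)p,p\rangle=\langle b+\sigma_1KG,\ p-q\rangle .$$

By Proposition 4.1(i) and (22),

$$|p+q|\le C\big(|b|+\sigma_1\sqrt\ell\big).\tag{25}$$

*Step 3: an energy estimate.* Let $\Delta=\langle\omega\zeta,\zeta\rangle^{1/2}$. The scalar product of the two equations in (24) gives

$$\Delta^2=|b|^2+\langle(2K-I)b,\zeta\rangle+\lambda\langle\xi,\eta\rangle.\tag{26}$$

The last term is at most $2\kappa^2$ by (20). By the Cauchy–Schwarz inequality,

$$|\langle(2K-I)b',\zeta\rangle|\le\kappa\sqrt{k_*}\,\Delta .$$

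By (23), $\sigma_1\sqrt{\Sigma''}\le2\Delta$, so $\sigma_1|b''|\le2\kappa\Delta$. With (22) and (25), this gives

$$|\langle(2K-I)b'',\zeta\rangle|\le C\sqrt\ell\,\sigma_1|b''|+C|b|^2\le C\sqrt\ell\,\kappa\Delta+C\kappa^2\Sigma_0 .$$

Substituting in (26) and solving the quadratic inequality, we obtain

$$\Delta^2\le C\kappa^2(\Sigma_0+\ell).\tag{27}$$

*Step 4: the spectral norm.* By (24),

$$P(x)^{-1/2}\xi/T=P(x)^{-1/2}(H+\lambda)^{-1}v+M\zeta/\kappa .$$

The first term on the right is diagonal, with eigenvalues in $[-1,0]$. In view of (20), it remains to show that $\|M\zeta\|\le C\nu\kappa$.

Suppose that $\Sigma\le k_*$. Since $k_*=O(n)$, Proposition 4.1(iii) shows that we are in the vector case. Then (15) and (27) give $\|M\zeta\|\le\Delta\le C\kappa\sqrt\ell$.

Suppose now that $\Sigma>k_*$. Then $\Sigma''\ge\Sigma-k_*/4\ge\Sigma/2$, and

$$\sigma_1^2\le\frac{4\Delta^2}{\Sigma''}\le C\kappa^2\frac{\Sigma_0+\ell}{\Sigma}\le C\kappa^2\frac nN .$$

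In the vector case, the last step uses $\Sigma_0=\Sigma\ge\ell$. In the matrix case, it uses $\Sigma_0+\ell\le2n$ and $\Sigma\ge cN$.

Now (22) gives $\sigma_1\|MG\|\le C\nu\kappa$. By (21) and (25), $|p+q|\le C\kappa\sqrt n$. Proposition 4.1(ii) then gives $\|M(p+q)\|\le C\nu\kappa$. □

**Theorem 4.1** *Assume (3). For every $g$ as in Section 2 and every $\beta\in(0,e^\ell]$, the central path of (2) satisfies*

$$\Big\|P(x(\beta))^{-1/2}\,\beta\frac{dx}{d\beta}\Big\|\le C\nu$$

*with probability at least $1-e^{-4\ell}$.*

*Proof.* By Propositions 3.1, 4.1 and 4.2, the failure probability is at most $e^{-5\ell}+Ne^{-7\ell}\le e^{-4\ell}$. □

## 5 Complexity estimates

Theorem 4.1 shows that centers with a substantial ratio of parameters are close in the order of the cone. They may still be far apart in the local Euclidean norm. The following inner iteration needs only the first kind of closeness.

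Let $x\in(e+X)\cap\Omega$ be the current point and $\beta'$ the new parameter. Let $\varpi'$ be the measure $\beta'\varpi$ plus a unit mass at $0$, and put $P_s=P(x+se)^{-1/2}$. The Hessian of $F_{\beta'}$ at $x$ is

$$\mathcal H=\beta'\alpha_1I+\int P_s^2\,d\varpi'(s).$$

For real $t$, let $\bar t$ be the nearest point of $[-1/6,1/6]$, and put $\chi(t)=\bar t^{\,2}/(1+\bar t)$. For every $y\in V$ define

$$R(y)=-\int P_s\,\chi\big(P_s(y-x)\big)\,d\varpi'(s).\tag{28}$$

Starting from $y^{(0)}=x$, set

$$y^{(k+1)}=x+p,\quad\text{where}\quad p\in X,\qquad \mathcal Hp+\nabla F_{\beta'}(x)+R(y^{(k)})\in X^\perp.\tag{29}$$

The first iteration is a full Newton step. All later ones solve the same system with new right-hand sides. Intermediate points may leave the cone. Evaluating $R$ does not involve the constraints.

**Lemma 5.1** *Let $\beta'=(1+\theta)\beta$ with $0<\theta\le1$. Suppose that $\delta_\beta(x)\le1/50$ and*

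$$e^{-1/10}x(\beta)\preceq x(\beta')\preceq e^{1/10}x(\beta).\tag{30}$$

*Then, for $k\ge10+\frac12\log_2n$, we have $y^{(k)}\in\Omega$ and $\delta_{\beta'}(y^{(k)})\le1/50$.*

*Proof.* Let $\mathcal B=\{y:-x/6\preceq y-x\preceq x/6\}$. For $y\in\mathcal B$ we have $\|P_s(y-x)\|\le1/6$ for all $s\ge0$. The identity $(y+se)^{-1}=P_s(e+P_s(y-x))^{-1}$ therefore gives

$$\nabla F_{\beta'}(y)=\nabla F_{\beta'}(x)+\mathcal H(y-x)+R(y),\qquad y\in\mathcal B.\tag{31}$$

The function $\chi$ is Lipschitz with constant $11/25<1/2$. Its spectral extension has the same constant in the Euclidean norm [4, Chapter VII]. By the Cauchy–Schwarz inequality in (28),

$$|\langle R(y)-R(y'),\xi\rangle|\le\tfrac12|y-y'|_{\mathcal H}\,|\xi|_{\mathcal H}\qquad(y,y',\xi\in V).\tag{32}$$

Hence (29) is a contraction with factor $1/2$ in the norm $|\cdot|_{\mathcal H}$.

By [14, Theorem 4.1.13], the local distance from $x$ to $x(\beta)$ is at most $\delta_\beta(x)/(1-\delta_\beta(x))\le1/49$. With (30), this gives $\|P_0(x(\beta')-x)\|\le0.13$. Thus $x(\beta')\in\mathcal B$, and by (31) it is the fixed point of (29).

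We have $\nabla F_{\beta'}(x)=(1+\theta)\nabla F_\beta(x)+\theta x^{-1}$, and the Hessian increases with $\beta$. Therefore

$$|y^{(1)}-y^{(0)}|_{\mathcal H}=\delta_{\beta'}(x)\le(1+\theta)\delta_\beta(x)+\theta\sqrt n\le2\sqrt n .$$

It follows that $|y^{(k)}-x(\beta')|_{\mathcal H}\le2^{2-k}\sqrt n\le2^{-8}$, so $y^{(k)}$ lies in the interior of $\mathcal B$. There, by (31) and (32), the Hessian of $F_{\beta'}$ lies between $\frac12\mathcal H$ and $\frac32\mathcal H$. Hence $\delta_{\beta'}(y^{(k)})\le\frac32\sqrt2\cdot2^{-8}<1/50$. □

The algorithm starts from $x=e$ and $\beta_0=1/(100n)$, and uses $\beta_i=(1+\theta)^i\beta_0$. Each outer iteration consists of $\lceil10+\frac12\log_2n\rceil$ steps (29). The algorithm stops as soon as $\beta_i\ge4n/\epsilon$.

**Theorem 5.1** *For every $\gamma\in(0,1/2]$ there are $c,c_0,n_0>0$ with the following property. Let $n\ge n_0$, $\gamma N\le m\le(1-\gamma)N$, $0<\epsilon\le1$ and $\ell=\ln(8n/\epsilon)\le c_0n$. Let $g$ be as in Section 2. Take $\theta=c$ in the matrix case and $\theta=c/\sqrt\ell$ in the vector case.*

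*Then, with probability at least $1-1/n$, the algorithm returns a feasible point of (2) whose value is within $\epsilon$ of the optimum. The number of Newton systems assembled and factored is*

$$O\big(\ln(n/\epsilon)\big)\ \text{ in the matrix case},\qquad O\big(\ln^{3/2}(n/\epsilon)\big)\ \text{ in the vector case}.$$

*Each is solved for $O(\ln n)$ right-hand sides, and each right-hand side requires one evaluation of (28). All constants depend only on $\gamma$.*

*Proof.* Let $C\ge1$ be the constant of Theorem 4.1, and take $\theta=1/(20C\nu)$. All the numbers $\ln\beta_i$ lie in $[\ln\beta_0,\ell]$, an interval of length at most $3\ell$.

Call a point $\ln\beta$ of this interval exceptional if the bound of Theorem 4.1 fails there. By Fubini's theorem and Markov's inequality, the exceptional set has measure at most $1/n$, except with probability $3\ell ne^{-4\ell}$. With probability at least $1-1/n$, this bound on the measure holds together with $|a_0|\le2\sqrt N$.

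Use (13) on the exceptional set and Theorem 4.1 elsewhere. For every $i$,

$$\int_{\ln\beta_i}^{\ln\beta_{i+1}}\|P(x)^{-1/2}\dot x\|\,d\ln\beta\le C\nu\theta+n^{-1/2}\le\frac1{10}.$$

For each nonzero $z\succeq0$, the integrand bounds $|d\ln\langle z,x(\beta)\rangle/d\ln\beta|$. So (30) holds at every outer iteration.

Initially, $\delta_{\beta_0}(e)\le\beta_0|a_0|\le1/50$. Lemma 5.1 preserves this bound on the decrement, and Proposition 2.1 gives the final accuracy. The number of outer iterations is at most $3\ell/\ln(1+\theta)=O(\nu\ell)$. □

## 6 Entropy and linear objectives

Consider, for $t>0$, the quantum entropy problem of [9, Section 6] with Gaussian data:

$$t\langle a_0,Y\rangle+\operatorname{tr}(Y\ln Y)\to\min,\qquad \operatorname{tr}Y=1,\quad \langle a_i,Y\rangle=\frac{\operatorname{tr}a_i}{n}\ \ (1\le i\le m),\quad Y\succeq0.\tag{33}$$

**Corollary 6.1** *In the matrix case, let $\gamma N\le m\le(1-\gamma)N$, $n\ge n_0$ and $t/\epsilon\le e^{cn}$. With probability at least $1-1/n$, problem (33) is solved to accuracy $\epsilon$ with $O(\ln(n+t/\epsilon))$ factorizations.*

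*Proof.* Put $x=nY$ and $g(s)=t^{-1}s\ln s$. The objective becomes $(t/n)f(x)-\ln n$. Apply Theorem 5.1 with accuracy $\min(1,n\epsilon/t)$. □

*Remark 6.1* If $\varpi$ consists of $k$ atoms, evaluating (28) takes at most $k+1$ spectral decompositions besides that of $x$. For the entropy, $\varpi$ is a multiple of Lebesgue measure. Replacing it by a quadrature rule with positive weights gives another matrix monotone derivative, to which Theorem 5.1 applies with the same constants.

*Remark 6.2* For linear programming, (28) is a coordinatewise formula. Thus $O(\ln^{5/2}n)$ linear solves, together with coordinatewise operations, give accuracy $n^{-O(1)}$ on these instances.

*Remark 6.3* Short-step methods are slow on the same instances. Let $g=0$ and $C\le\beta\le e^\ell$. With high probability, (19) shows that $n_1$ eigenvalues of $x(\beta)$ are $O(1/\beta)$. Since the trace is $n$, we get $-\ln\det x(\beta)\ge cn\ln\beta$. A step $p$ with $|P(x)^{-1/2}p|\le1/2$ changes $\ln\det x$ by at most $\sqrt n$. Hence at least $c\sqrt n\ln\beta$ such steps are needed to go from $e$ to $x(\beta)$.

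## 7 Concluding remarks

In the model (2), with proportionally many constraints, the factor $\sqrt n$ in the number of linear solves can be replaced by a polylogarithm. The estimate is uniform over all trace objectives with matrix monotone derivative, and the data are drawn only once.

The theorem concerns the corrector (29). We have not proved the same bound for the Newton method with line search used in [9]. The proof also needs $m/N$ bounded away from 0 and 1, in particular for Proposition 4.1. It therefore does not cover the range $m\le n$ of the experiments in [9], which remains open.
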